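# Causality and Semantic Separation in a Single World

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Luo, Bielicke, Jun, and Chlipala proved that $d$-separation coincides with *semantic separation*, a deterministic property modeled on noninterference. Their theorem quantifies over all worlds compatible with a causal graph, whereas experiments run in just one. We remove that quantifier. A single explicit node function, installed at every node of any DAG, gives a world in which every $d$-connection is exposed with the fewest possible repair steps. When nodes have at least three values, the same world also exposes every $d$-connection to a more demanding test, whose definition never mentions the graph. We call such a world *faithful*, and we prove that two values are not always enough to obtain one. Finally, we determine when faithful worlds are typical. Over DAGs with $n$ nodes and bounded in-degree, the sharp threshold is a domain of size $\log_\lambda n$, where $\lambda=2.157\ldots$.

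## 1 Introduction

A test suite is run against one implementation. It is little comfort to know that every wrong specification would be caught by *some* implementation, if each one needs a different implementation to catch it. A scientist testing a causal diagram is in the same position, since nature supplies one program and every experiment calls it.

Zhang et al. [14] developed this view of experiments as program tests. They proved that two nodes are $d$-separated exactly when, in every world compatible with the diagram, perturbing one node and repairing the controlled variables leaves the other unchanged. The resulting test oracles are sound. As they point out, however, completeness holds only across all compatible worlds, and their proof builds a new world for each $d$-connecting path.

Suppose, for example, that a diagram says fertilizer is unrelated to pest damage once plant height is controlled. An agronomist adds fertilizer, cuts back on water to restore the height, and finds that the damage has changed. Two questions arise. If the diagram is wrong, must some such trial reveal it in this particular field? And can a legitimate trial be recognized without consulting the diagram under test? The permitted repairs in [14] are read off the graph.

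Our answers draw on two ideas from software and databases.

1. An *Armstrong relation* [2] is one database instance that violates every dependency not entailed by a specification. We seek one world that violates every separation not entailed by a graph, without enlarging the domain of values.
2. *Delta debugging* [13] shrinks a change until none of its parts can be dropped. We count a trial as legitimate when undoing only part of it would disturb a controlled variable. This criterion needs no graph.

In summary, we strengthen the theorem of [14] to a single explicit world, and we extend it to this graph-free criterion. We find the smallest domain on which the extension always holds, and the domain size beyond which it holds in almost every world.

We first review the setting, then state the results and their consequences for experiments. The two directions of the central theorem follow. The appendices contain a graph lemma and the proofs about domain size.

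## 2 Background

### 2.1 Graphs and $d$-Separation

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a DAG with $n$ nodes. Every node counts as its own ancestor and descendant. A **query** is a triple $(u,v,Z)$ with $u\ne v$ and $Z\subseteq\mathcal V\setminus\{u,v\}$.

Paths are simple and may traverse edges in either direction. A **collider** is an interior node at which both path edges point inward. All other nodes of the path, including its endpoints, are **noncolliders**.

**Definition 2.1.** A path from $u$ to $v$ is **$d$-connecting** if no noncollider is in $Z$ and every collider has a descendant in $Z$. The query is **$d$-connected** if such a path exists, and **$d$-separated** otherwise. We write $\kappa$ for the least number of colliders on a $d$-connecting path, with $\kappa=\infty$ if there is none.

A directed path is **unblocked** if none of its nodes, except possibly the last, is in $Z$. Let $A(w)$ be the set of nodes with an unblocked path to $w$, including $w$. This set is $\mathsf{Anc}^*_Z(w)$ in [14]. We often use that $A(w)\cap Z\subseteq\{w\}$, and that $a\in A(w)$ implies $A(a)\subseteq A(w)$.

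### 2.2 Worlds and Semantic Separation

Fix a domain $\mathcal X$ with at least two elements. A **world** $f$, called a graph function in [14], gives each node $w$ a function $g_w:\mathcal X\times\mathcal X^{\mathsf{Pa}(w)}\to\mathcal X$. An assignment $U\in\mathcal X^{\mathcal V}$ of **unobserved terms** determines all values by
$$f_U(w)=g_w\big(U(w),\,f_U|_{\mathsf{Pa}(w)}\big).$$
Let $D(U,U')=\{w:U(w)\ne U'(w)\}$.

**Definition 2.2** ([14]). A **run** of length $\ell$, where $1\le\ell\le n+1$, is a sequence $U_0,\dots,U_\ell$ satisfying the following conditions, where $D_i=D(U_{i-1},U_i)$.

1. *Catalyst.* $D_1\subseteq A(u)$.
2. *Repairs.* For $i\ge2$, each node of $D_i$ lies in $A(z)$ for some $z\in Z$ with $A(z)\cap D_{i-1}\neq\emptyset$.
3. *Restoration.* $f_{U_\ell}|_Z=f_{U_0}|_Z$ and $f_{U_\ell}(u)=f_{U_1}(u)$.

The run **changes** $w$ if $f_{U_0}(w)\ne f_{U_\ell}(w)$.

The main theorem of [14] says that a query is $d$-separated if and only if no run in any world changes $v$. One may also require runs to change $u$. All our results hold under either convention.

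## 3 A Single-World Characterization of Separation

### 3.1 Defining Extensional Separation

Once the world is fixed, runs can reflect the graph more than the world's behavior.

**Example 3.1.** Take $u\to z\leftarrow v$ with $Z=\{z\}$. Let $u$ and $v$ output their unobserved terms, and let $z$ be constant. Altering $U(u)$ and then $U(v)$ is a run that changes $v$, although $z$ never needed repair. The same map $U\mapsto f_U$ also arises on the edgeless graph, where no run changes $v$.

We therefore add a definition that depends only on the map $U\mapsto f_U$.

**Definition 3.2.** A **move** is a pair $U\neq U'$ with $f_U|_Z=f_{U'}|_Z$. It **changes** $w$ if $f_U(w)\ne f_{U'}(w)$. A **hybrid** of the move is an assignment $H$ with $H(w)\in\{U(w),U'(w)\}$ for all $w$. The hybrid **preserves** $Z$ if $f_H|_Z=f_U|_Z$.

The move is **irreducible** if $U$ and $U'$ are the only hybrids that preserve $Z$. A **witness** is an irreducible move that changes both $u$ and $v$. The query is **extensionally separated** in $f$ if it has no witness.

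Example 3.1 has no witness, since $U(u)$ can be altered alone. If instead $z=u\oplus v$, then flipping both bits is a witness.

We compare five conditions on a query in a fixed world $f$.

- **(D)** The query is $d$-separated.
- **(S)** *Semantic separation.* No run in $f$ changes $v$.
- **(P)** *Probabilistic separation.* Whenever the $U(w)$ are independent random variables with finite supports, $f_U(u)$ and $f_U(v)$ are conditionally independent given $f_U|_Z$.
- **(M)** *Minimal change.* Suppose that a move $(U,U')$ changes $u$, and that no other hybrid gives $Z\cup\{u\}$ the values that $U'$ does. Then the move does not change $v$.
- **(E)** The query is extensionally separated in $f$.

Condition (M) directly formalizes the intuition behind [14], that a minimal change to $u$ with $Z$ held fixed should not affect $v$.

### 3.2 Separation in One World $\Longleftrightarrow$ $d$-Separation

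Choose distinct $0,1\in\mathcal X$ and, if $|\mathcal X|\ge3$, a third value $\top$ that serves as an alarm. For a tuple $\mathbf y$ of any length, define
$$g^*(e,\mathbf y)=\begin{cases}
\top\text{ if some entry of }\mathbf y\text{ is }\top,\text{ else }0 & \text{if }e=0\quad(\textit{idle}),\\
1\text{ if no entry of }\mathbf y\text{ is }1,\text{ else }0 & \text{if }e=1\quad(\textit{invert}),\\
0\text{ if exactly one entry of }\mathbf y\text{ is }1,\text{ else }\top & \text{otherwise}\quad(\textit{check}).
\end{cases}$$
When $|\mathcal X|=2$, neither $\top$ nor the third case occurs. Let $f^*$ be the world that uses $g^*$ at every node.

**Theorem 3.3.** The following hold for every DAG and every query.

1. In every world, (D) $\Rightarrow$ (S) and (D) $\Rightarrow$ (P) $\Rightarrow$ (M) $\Rightarrow$ (E). Every run that changes $v$ has length at least $\kappa+1$.
2. If $|\mathcal X|\ge3$, all five conditions are equivalent in $f^*$. Each $d$-connected query has a run in $f^*$ of length $\kappa+1$ that alters one term per step and whose first and last assignments form a witness.
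3. If $|\mathcal X|=2$, then (D) $\Leftrightarrow$ (S) in $f^*$, again with runs of length $\kappa+1$. Moreover, (D) holds if and only if (E) holds in every world.

On every domain, this implies the theorem of [14]. The world $f^*$ does not depend on the query, and its node function does not depend on the graph.

Call a world **faithful** if every $d$-connected query has a witness in it. By part 1, conditions (D), (P), (M), and (E) coincide in a faithful world. Part 2 supplies one whenever there are three values. That bound is optimal.

**Theorem 3.4.** Some DAG of in-degree at most two has no faithful world over $\{0,1\}$.

The world $f^*$ is carefully designed, but over slightly larger domains almost any world will do. Let $\tau=1.841\ldots$ be the positive solution of $\tau=2-e^{-\tau}$, and let
$$\lambda=\tau e^{2-\tau}=2.157\ldots.$$

**Theorem 3.5.** There are absolute constants $C_1,C_2>0$ with the following property. Let $2\le|\mathcal X|=N<\infty$, and choose $f$ uniformly among all worlds on $\mathcal G$.

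1. If $\mathcal G$ has in-degree at most $\Delta$, then $\Pr[f\text{ is not faithful}]\le C_1\,n\,N^{4\Delta+1}\lambda^{-N}$.
2. If $\mathcal G$ is a star, with one root and $n-1\ge2$ children, then $\Pr[f\text{ is faithful}]\le N^2\exp\!\big(-C_2(n-3)\lambda^{-N}\big)$.

Fix $\Delta\ge1$ and $\varepsilon>0$, and let $n\to\infty$. If $N\ge(1+\varepsilon)\log_\lambda n$, then almost all worlds are faithful on every DAG of in-degree at most $\Delta$. If $N\le(1-\varepsilon)\log_\lambda n$, then almost none are faithful on the star.

We prove Theorem 3.3 in Sections 5 and 6, Theorem 3.4 in Appendix B, and Theorem 3.5 in Appendix C.

## 4 Advantages of Faithful Worlds

### 4.1 Special Cases of the Definition

When $Z=\emptyset$, a move is irreducible exactly when it alters one term. Extensional separation then says that altering a single input never affects both outputs.

Many real-valued models are faithful with no assumption of genericity. The next result covers all linear models with positive edge coefficients, including the test-score example of [14]. Its proof is in Appendix C.1.

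**Proposition 4.1.** Let $\mathcal X=\mathbb R$ and $g_w(e,\mathbf y)=e+h_w(\mathbf y)$, where each $h_w$ is strictly increasing in each argument. Then the world is faithful.

### 4.2 Complete Test Oracles for Experiments

Consider the oracle that rejects a hypothesized graph $\mathcal G$ when shown a witness for a query that is $d$-separated in $\mathcal G$. A witness can be checked by evaluating the world on its hybrids, without knowing the true graph.

**Corollary 4.2.** Let the true world be faithful on a DAG $\mathcal H$ with the same nodes as $\mathcal G$. Some experiment in that world makes the oracle reject $\mathcal G$ if and only if $\mathcal G$ asserts a $d$-separation that fails in $\mathcal H$.

*Proof.* By faithfulness and Theorem 3.3(1), a query has a witness exactly when it is $d$-connected in $\mathcal H$. ∎

The oracle is thus complete in a single realized world. This applies to $f^*$ over three or more values, to the worlds of Proposition 4.1, and to almost all worlds above the threshold of Theorem 3.5.

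## 5 Forward Direction: Separation in $f^*$ Implies $d$-Separation

We argue by contraposition, constructing a witness and a run for each $d$-connected query. The node functions are fixed, so the unobserved terms must select a path and silence the rest of the graph. Assume $|\mathcal X|\ge3$ until Section 5.4.

### 5.1 Choosing a Path

A **chain** of size $k$ is a sequence $u=z_0,z_1,\dots,z_k,z_{k+1}=v$ with $z_1,\dots,z_k\in Z$ and $A(z_i)\cap A(z_{i+1})\neq\emptyset$ for $0\le i\le k$. Appendix A proves the following lemma.

**Lemma 5.1.** A chain exists exactly when the query is $d$-connected, and the least size of a chain is $\kappa$. Given a chain of size $k=\kappa$, there is a $d$-connecting path
$$P:\quad u\Leftarrow s_0\Rightarrow c_1\Leftarrow s_1\Rightarrow\cdots\Rightarrow c_k\Leftarrow s_k\Rightarrow v$$
with colliders $c_1,\dots,c_k$. Double arrows denote directed paths, of which only the first and last may be trivial. Writing $\sigma(w)=\{i:s_i\in A(w)\}$, we may require the following.

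1. $\sigma(s_i)=\{i\}$ and $\sigma(z_j)=\{j-1,j\}\cap\{0,\dots,k\}$. Also $|\sigma(z)|\le2$ for every $z\in Z$.
2. Every edge of $\mathcal G$ from a noncollider of $P$ to a node of $P$ is an edge of $P$.
3. Each $c_i$ has an unblocked path $T_i$ to $z_i$ that meets $P$ only at $c_i$. The paths $T_i$ are pairwise disjoint.

### 5.2 Constructing a Witness

**A directed edge.** For $u\to v$, let $v$ invert. Moving $U(u)$ from $0$ to $1$ moves the values of $(u,v)$ from $(0,1)$ to $(1,0)$.

**A single collider.** For $u\to z\leftarrow v$ with $z\in Z$, let $z$ check. Moving $(U(u),U(v))$ from $(0,1)$ to $(1,0)$ keeps $z$ at $0$, while the other two hybrids raise the alarm.

**General construction.** For $b\in\{0,1\}^{\{0,\dots,k\}}$, define $U^b$ by giving $s_i$ the term $b_i$. The other noncolliders of $P$ invert, the colliders check, and all nodes off $P$ idle.

Only an inverting node can have value $1$, so only noncolliders of $P$ can. By Lemma 5.1(2), nodes of $P$ receive the value $1$ only along edges of $P$. Consequently, a noncollider $w$ that lies $j\ge0$ steps along one of the two directed paths out of $s_i$ satisfies
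$$f^*_{U^b}(w)=1\iff b_i+j\text{ is odd}.\tag{5.1}$$
It follows that there are bits $\epsilon_1,\dots,\epsilon_k$, independent of $b$, such that $c_i$ has value $0$ if
$$b_{i-1}\oplus b_i=\epsilon_i,\tag{5.2}$$
and value $\top$ otherwise.

Suppose that (5.2) fails for some $i$. All nodes of $T_i$ after $c_i$ are idle, so they pass the alarm along, and $z_i$ has value $\top$.

Suppose instead that (5.2) holds for every $i$. Then no node has value $\top$, because the first such node in topological order would have to be a checking node. Each node of $Z$ is idle or is a collider of $P$, so it has value $0$.

The system (5.2) has exactly two solutions, $b$ and its complement $\bar b$. The hybrids of $(U^b,U^{\bar b})$ are exactly the assignments $U^{b'}$, so this pair is an irreducible move. By (5.1), it changes $u$ and $v$. It is therefore a witness.

### 5.3 The Sequence of Repairs

Let $b$ be the solution with $b_0=0$. Put $U_0=U^b$, and for $1\le j\le k+1$ obtain $U_j$ from $U_{j-1}$ by complementing the term of $s_{j-1}$.

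The catalyst condition holds because $s_0\in A(u)$. The repair condition holds because $s_{j-1},s_j\in A(z_j)$ for $1\le j\le k$. From $U_1$ onward, $u$ inverts, so its value lies in $\{0,1\}$ and is constant by (5.1). The values on $Z$ are restored by Section 5.2. We have a run of length $\kappa+1\le n$ whose ends form a witness.

### 5.4 Two-Element Domains

If $\mathcal X=\{0,1\}$, let the colliders idle too. Then (5.1) still holds, and every node of $Z$ has value $0$ for every $b$. The sequence of Section 5.3, started at $b=\mathbf 0$, is a run that changes $u$ and $v$.

To obtain a witness in some Boolean world, we use the construction of [14]. Each $s_i$ outputs its term, and each other noncollider copies its parent on $P$. Each $c_i$ outputs the exclusive-or of its parents on $P$, and the later nodes of $T_i$ copy their predecessors. All remaining nodes output $0$. Then $z_i$ has value $U(s_{i-1})\oplus U(s_i)$, so moving all the $U(s_i)$ from $0$ to $1$ is a witness.

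Parts 2 and 3 of Theorem 3.3 now follow from part 1, which we prove next.

## 6 Backward Direction: $d$-Separation Implies Separation in Every World

### 6.1 Clamping the Conditioned Nodes

Fix a world and $\zeta\in\mathcal X^Z$. In topological order, define $F_w(U)=g_w(U(w),\mathbf y)$, where $\mathbf y(p)=\zeta(p)$ for parents in $Z$ and $\mathbf y(p)=F_p(U)$ for the other parents.

**Lemma 6.1.** The function $F_w$ depends only on $U|_{A(w)}$. We have $f_U|_Z=\zeta$ if and only if $F_z(U)=\zeta(z)$ for all $z\in Z$. In that case, $f_U(w)=F_w(U)$ for all $w$.

*Proof.* The first claim follows by induction from $A(w)=\{w\}\cup\bigcup_{p\in\mathsf{Pa}(w)\setminus Z}A(p)$. Now assume either side of the equivalence. Induction in topological order shows that $f_U(w)$ and $F_w(U)$ apply $g_w$ to the same arguments, which gives the remaining claims. ∎

### 6.2 Runs Yield Chains

Suppose that a run of length $\ell$ changes $v$. By Lemma 6.1, $U_0$ and $U_\ell$ differ somewhere on $A(v)$. Hence $D_j$ meets $A(v)$ for some $j\le\ell$. Put $z_j=v$.

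If $i\ge2$ and $D_i$ meets $A(z_i)$, the repair condition gives $z_{i-1}\in Z$ such that $A(z_{i-1})$ meets both $A(z_i)$ and $D_{i-1}$. Continuing downward, we find that $A(z_1)$ meets $D_1\subseteq A(u)$. We have built a chain of size $j-1$. By Lemma 5.1, $\ell\ge\kappa+1$. In particular, (D) implies (S).

### 6.3 The Graph-Free Conditions

**(D) implies (P).** This is the classical soundness of $d$-separation [11], which has a short proof here. Join two nodes of $Z\cup\{u\}$ when their sets $A(\cdot)$ meet. Let $K$ be the union of the sets $A(w)$ over the connected component of $u$.

For each $z\in Z$, the set $A(z)$ lies inside $K$ or is disjoint from it. Since there is no chain, $A(v)$ is disjoint from $K$. By Lemma 6.1, the event $f_U|_Z=\zeta$ is the intersection of an event about $U|_K$ with an event about $U|_{\mathcal V\setminus K}$. These two families remain independent given that event. On it, the first determines $u$ and the second determines $v$.

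**(P) implies (M).** Suppose that $(U,U')$ violates (M). Draw a hybrid uniformly, so that its terms are independent, and condition on its preserving $Z$. The events "$u$ has value $f_{U'}(u)$" and "$v$ has value $f_U(v)$" both have positive probability. The first occurs only at $U'$, where the second fails. Thus (P) fails.

**(M) implies (E).** Every witness violates (M).

This completes the proof of Theorem 3.3. ∎

## 7 Related Work

The semantics, runs, and unblocked ancestors come from Zhang et al. [14]. So does the idea of repairing a path one source at a time, with each collider comparing its parents. Their runs already have one step per source. Section 6.2 follows their tracing argument and extracts the matching lower bound.

The equivalence between chains and $d$-connection is a variant of the moralization criterion of Lauritzen et al. [6]. The analogy with security goes back to noninterference [5].

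### 7.1 Graph-Free Notions of Independence

The closest earlier graph-free notion is the *structural independence* of Garrabrant et al. [3] and Mayer [7]. On finite spaces, it is a combinatorial condition equivalent to (P). Garrabrant et al. also construct one model per DAG in which it coincides with $d$-separation.

That model has one background variable for each node and each tuple of parent values. In our terms, the unobserved term of $w$ ranges over $N^{N^{|\mathsf{Pa}(w)|}}$ values and selects an entire function of the parents. Theorem 3.3 needs only three values, whatever the in-degree. Its conclusion is also stronger than dependence: a witness gives a product distribution under which $u$ and $v$ are nonconstant and determine each other, given a value of $Z$.

Condition (M) is in the spirit of Winslett's minimal-change updates [12] and of backtracking counterfactuals [10].

### 7.2 Completeness and Typicality

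Geiger and Pearl [4] combine separate counterexamples into one distribution by a direct product, as in Fagin's construction [2]. The product enlarges the domain. Meek [8] and Boeken, Forré, and Mooij [1] show that probabilistic faithfulness is typical when conditional distributions vary continuously. Theorems 3.4 and 3.5 concern finitely many deterministic tables, where no small perturbation is available and the answer depends on the domain size.

## 8 Limitations and Future Work

Unlike those of [14], our proofs are not mechanized. We also retain the idealized experimenter of that paper, who may choose the initial assignment and set individual unobserved terms. Three questions remain open.

- Theorem 3.4 concerns (E). We do not know whether every DAG has a Boolean world in which (M) implies (D).
- Theorem 3.5 and Proposition 4.1 cover the graph-free conditions. We have not shown that (S) implies (D) in those worlds, because a run must give $u$ its final value before $Z$ is repaired.
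- The graph in Appendix B is very large. It would be useful to know the smallest DAG with no faithful Boolean world.

## A Finding a Path Without Shortcuts

*Proof of Lemma 5.1.* **From a path to a chain.** Take a $d$-connecting path with colliders $c_1,\dots,c_k$, and put $c_0=u$ and $c_{k+1}=v$. The segment from $c_i$ to $c_{i+1}$ consists of two unblocked paths out of a common node, so $A(c_i)$ meets $A(c_{i+1})$. For $1\le i\le k$, let $z_i$ be the first node of $Z$ on a directed path from $c_i$ to $Z$. Then $A(c_i)\subseteq A(z_i)$, which gives a chain of size $k$.

**The sources.** Conversely, take a chain of least size $k$, and fix a topological order. By minimality, consecutive members are distinct, and $A(z_i)\cap A(z_j)=\emptyset$ when $|i-j|\ge2$. Let $s_i$ be the *last* node of $A(z_i)\cap A(z_{i+1})$. Since $z_i\ne z_{i+1}$, we have $s_i\notin Z$.

The disjointness gives the formula for $\sigma(z_j)$. Then $\sigma(s_i)\subseteq\sigma(z_i)\cap\sigma(z_{i+1})=\{i\}$. If some $z\in Z$ had $i,j\in\sigma(z)$ with $j\ge i+2$, then $z_0,\dots,z_i,z,z_{j+1},\dots,z_{k+1}$ would be a smaller chain. This proves (1).

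**The path.** Put $c_0=u$ and $c_{k+1}=v$. For $1\le i\le k$, let $c_i$ be the *first* node $w\in A(z_i)$ with $\sigma(w)=\{i-1,i\}$. It exists because $z_i$ qualifies. Let $L_i$ and $R_i$ be *shortest* unblocked paths from $s_i$ to $c_i$ and to $c_{i+1}$, respectively. Note that $L_i\subseteq A(z_i)$ and $R_i\subseteq A(z_{i+1})$.

By the choice of the $c_j$, every node of $L_i\cup R_i$ outside $\{c_1,\dots,c_k\}$ has $\sigma=\{i\}$. A node common to $L_i$ and $R_i$ is a descendant of $s_i$ in $A(z_i)\cap A(z_{i+1})$, so it equals $s_i$. These facts show that the pieces join into a simple path $P$.

For $1\le i\le k$, the node $c_i$ differs from $s_{i-1}$ and $s_i$, as their sets $\sigma$ differ. So $c_i$ is a collider, and it has the descendant $z_i\in Z$. The noncolliders avoid $Z$ because the pieces are unblocked and $u,v\notin Z$. Thus $P$ is $d$-connecting with $k$ colliders. Together with the first paragraph, this gives $k=\kappa$.

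**Properties (2) and (3).** Let $a\to w$ be an edge, where $a$ is a noncollider on $L_i\cup R_i$ and $w\in P$. Since $a\notin Z$, we have $a\in A(w)$. Hence $i\in\sigma(w)$, and so $w\in L_i\cup R_i$. Say $w\in L_i$, the other case being symmetric.

Then $a\in A(z_i)$. If $a\in R_i$, the choice of $s_i$ forces $a=s_i$. In either case $a\in L_i$, and $a$ precedes $w$ by acyclicity. As $L_i$ is shortest, $a\to w$ is one of its edges. This proves (2).

Finally, let $T_i$ be any unblocked path from $c_i$ to $z_i$. All its nodes have $\sigma=\{i-1,i\}$, and $c_i$ is the only such node on $P$. This proves (3). ∎

## B Two Values Are Not Enough

We prove Theorem 3.4. Let $V_0$ consist of five roots $r_1,r_2,r_3,r_4,r$. Obtain $V_{i+1}$ from $V_i$ by adding, for every set of one or two nodes of $V_i$, three new nodes with exactly those parents. Let $\mathcal G$ be the resulting DAG on $V_8$. Its **core** $W$ consists of the nodes of $V_4$ that are not descendants of $r$. The core is closed under taking parents.

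Suppose that $f$ is a faithful world on $\mathcal G$ over $\{0,1\}$. For a move $(U,U')$, write $D=D(U,U')$, and call $U$ and $U'$ its **ends**. To **flip** a set of nodes at an end is to complement their unobserved terms. We use irreducibility in the following form.

> $(*)$ Suppose that a nonempty subset of $D$ is flipped at one end of a witness, and that some node changed by the witness keeps its value. Then some node of $Z$ does not keep its value.

### B.1 Nodes With Two Parents

Let $c$ have parents $p$ and $q$. In formulas, node names also stand for their values.

- The **slices** of $g_c$ are $g_c(0,\cdot,\cdot)$ and $g_c(1,\cdot,\cdot)$.
- A slice is a **parity** if it equals $p\oplus q\oplus\text{const}$.
- The node $c$ **follows** $q$ if some slice equals $q\oplus\text{const}$.
- The function $g_c$ is **polar** if it takes some value at exactly two points of $\{0,1\}^3$, and these points are antipodal. Each slice then takes that value exactly once.

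A move **probes $c$ against $p$** if it changes $p$ and the following holds for the input $(e,p,q)$ of $g_c$ at each end. Complementing $q$ complements the output. If $c\in D$, so does complementing $e$, and so does complementing both $e$ and $q$.

A probing move has one of two forms. If $c\notin D$, the slice in use is $q\oplus\varphi(p)$ for some $\varphi$, so it is a parity or $c$ follows $q$. If $c\in D$, then $g_c$ has a unique minority point on each of the half-cubes $p=0$ and $p=1$. These two points are the inputs at the two ends.

**Lemma B.1.** Let $c$ have two nonadjacent parents $p$ and $q$.

1. Either $g_c$ has a parity slice or it is polar.
2. If $c$ follows $q$, the other slice is a parity. Hence $c$ does not follow $p$, the function $g_c$ has the form $q\oplus\psi(e,p)$, and the two slices differ for exactly one value of $p$.
3. If a move probes $c$ against $p$, and $c$ does not follow $q$, then the move changes exactly one of $c$ and $q$.

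*Proof.* (1) The claim is symmetric, so assume that $q$ is not an ancestor of $p$. Take a witness for $(p,q,\mathsf{Pa}(q)\cup\{c\})$. It changes $q$ but no parent of $q$. Thus $q\in D$, and flipping $\{q\}$ complements the value of $q$.

Flipping a nonempty subset of $D\cap\{q,c\}$ affects neither $p$ nor $\mathsf{Pa}(q)$, so by $(*)$ it complements $c$. The witness therefore probes $c$ against $p$. It changes $p$ and $q$ but not $c$. If $c\notin D$, the slice in use must be a parity. If $c\in D$, the two minority points are antipodal and have the same output, so $g_c$ is polar.

(2) A polar function has no slice $q\oplus\text{const}$, so (1) gives the parity slice. The other claims follow by comparing the two slices.

(3) If $c\notin D$, the slice in use is a parity, and the claim holds because $p$ changes. Suppose $c\in D$. The two minority points lie in different slices, so each slice is constant in $q$ for one value of $p$. Neither slice is a parity, and $g_c$ is polar by (1). The minority points are then its two antipodal points, so $q$ changes and $c$ does not. ∎

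**Lemma B.2.** Let $q$ be a root that is not an ancestor of $p$. Let $c$ have parents $p,q$, let $t$ have the single parent $c$, and let $a$ have parents $p,t$. Then $c$ follows $q$, or $a$ follows $t$.

*Proof.* The path $p\to a\leftarrow t\leftarrow c\leftarrow q$ shows that $(p,q,\{a\})$ is $d$-connected. Take a witness. As $q$ is a root that changes, $q\in D$, and flipping $\{q\}$ complements its value. By $(*)$, flipping any nonempty subset of $D\cap\{q,c,t,a\}$ complements $a$.

A subset of $\{q,c\}$ can complement $a$ only by complementing both $c$ and $t$. It follows that the witness probes $c$ against $p$, and that $g_t(U(t),\cdot)$ and $g_t(U'(t),\cdot)$ are bijections. Using subsets of $\{q,a\}$, we see that it also probes $a$ against $p$.

If $t\in D$, then flipping $\{t\}$ and flipping $\{q,t\}$ give $t$ different values. One of these flips would leave $t$, and hence $a$, unaffected. So $t\notin D$, and the witness changes $t$ exactly when it changes $c$.

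Suppose that $c$ does not follow $q$. By Lemma B.1(3), $c$ does not change, so neither $t$ nor $a$ changes. By Lemma B.1(3) again, $a$ follows $t$. ∎

### B.2 Forcing a Conditioned Value

Faithfulness does not specify the values that a witness gives to $Z$. The nodes outside the core let us specify one of them.

**Lemma B.3.** Each $y\in W$ has a value $o(y)$ with the following property. Every $d$-connected query $(u,v,Z)$ of core nodes with $y\in Z$ has a witness in which $y$ has value $o(y)$.

*Proof.* Apply Lemma B.2 with $p=y$ and $q=r$, choosing $c\in V_5$, $t\in V_6$, and $a\in V_7$. We obtain a node $h$ that has parents $y,w$ and follows $w$, where $(h,w)$ is $(c,r)$ or $(a,t)$. Let $o(y)$ be the unique value of $y$ at which the slices of $g_h$ differ.

Given the query, let $h'\in V_8$ have parents $v,h$, and put $Z'=Z\cup\{w,h'\}$. A $d$-connecting path for $(u,v,Z)$ consists of ancestors of $\{u,v\}\cup Z$, so it lies in $W$. Appending $v\to h'\leftarrow h$ shows that $(u,h,Z')$ is $d$-connected. Take a witness $(U,U')$ for this larger query. It changes $h$ but neither parent of $h$. Hence $h\in D$, and $y$ has value $o(y)$.

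Write $U^S$ for $U$ with $S$ flipped. The values of $w$ and $h'$ are determined by the terms outside $W$ together with the values of $y$ and $v$. Suppose that $S\subseteq D\cap W$ and that $U^S$ preserves $Z$.

- If $v$ has the same value as under $U$, then $U^S$ preserves $Z'$. Since $h\notin S$, irreducibility gives $S=\emptyset$.
- If $v$ has the same value as under $U'$, then $U^{S\cup(D\setminus W)}$ preserves $Z'$. Since $h$ is flipped, irreducibility gives $S=D\cap W$.

The assignment $U^{D\cap W}$ gives the core the same values as $U'$. It therefore preserves $Z$ and changes $u$, so $D\cap W\ne\emptyset$. By the first case, it also changes $v$. The two cases are thus exhaustive, and $(U,U^{D\cap W})$ is the required witness. ∎

### B.3 The Contradiction

**Step 1: two nodes follow the same parent.** Choose a child in $V_1$ for each of the six pairs from $r_1,\dots,r_4$. If two of these children follow the same root $t$, call them $a,b$ and call their other parents $p,q$.

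Otherwise, at most four of the six follow a parent, so some child $c$ follows neither of its parents $p,q$. Let $t\in V_2$ have the single parent $c$. Let $a,b\in V_3$ have parents $\{t,p\}$ and $\{t,q\}$. By Lemma B.2, both follow $t$.

In both cases, $p$ and $q$ are distinct roots not adjacent to $t$, and the set $\{p,q\}\cup\mathsf{Pa}(t)$ is closed under taking parents. By Lemma B.1(2),
$$g_a=t\oplus\psi_a(e,p),\qquad g_b=t\oplus\psi_b(e,q).\tag{B.1}$$
Fix three core nodes with parents $a,b$, and let $y$ be any one of them.

**Step 2: some slice of $g_y$ takes the value $o(y)$ exactly once.** The node $y$ follows at most one parent. By symmetry, assume that it does not follow $a$.

The query $(t,p,\mathsf{Pa}(t)\cup\{q,y\})$ is $d$-connected through $t\to a\leftarrow p$. Take a witness in which $y$ has value $o(y)$. Put $B=D\cap(\{p,q\}\cup\mathsf{Pa}(t))$. Flipping $B$ at one end gives $\{p,q\}\cup\mathsf{Pa}(t)$ the values from the other end. It therefore complements $p$ and does not affect $q$, $\mathsf{Pa}(t)$, or $t$. By $(*)$, flipping any nonempty union of the sets
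$$B,\qquad D\cap\{a\},\qquad D\cap\{b\},\qquad D\cap\{y\}$$
complements $y$.

Unions of the first two sets do not affect $b$, so they must complement $a$. Thus the witness probes $a$ against $t$. Since $a$ does not follow $p$ and $p$ changes, Lemma B.1(3) shows that $a$ does not change.

Suppose $b\notin D$. Then $b$ changes, by (B.1). Flipping $B$ complements $a$ and does not affect $b$, so the unions of $B$ and $D\cap\{y\}$ show that the witness probes $y$ against $b$. It changes neither $y$ nor $a$, which contradicts Lemma B.1(3).

Hence $b\in D$. Flipping $\{b\}$ complements $y$, so it complements $b$. The flips $B$, $\{b\}$, and $B\cup\{b\}$ now move the values of $(a,b)$ to the other three points of $\{0,1\}^2$, and each complements $y$. So the slice $g_y(U(y),\cdot,\cdot)$ takes the value $o(y)$ at exactly one point. We call this point the **corner** of $y$.

**Step 3: neither slice takes the value $o(y)$ opposite the corner.** Let $O\subseteq\{0,1\}^2$ be the set of points at which some slice of $g_y$ takes the value $o(y)$. Let $y'$ be another of the three nodes. By Lemma B.3, the query $(a,y',\{b,y\})$ has a witness in which $y$ has value $o(y)$. It changes $a$ but not $b$. Thus $O$ meets both diagonals, $\{00,11\}$ and $\{01,10\}$.

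If $g_y$ were polar, Step 2 would make $o(y)$ its rare value, and $O$ would be a single diagonal. So the other slice is a parity. That slice takes the value $o(y)$ on one diagonal, which must be the one avoiding the corner. This proves the claim. It also shows that $y$ follows neither parent.

**Step 4: a query without a witness.** Two of the three nodes, say $y$ and $y'$, have corners on the same diagonal. The query $(t,y',\{p,q,y\})$ is $d$-connected through $t\to a\to y'$. Take a witness in which $y$ has value $o(y)$. By $(*)$, we have $y'\notin D$. So the witness changes $a$ or $b$.

Suppose that it changes both. The slice of $g_{y'}$ in use takes different values at the two points of a diagonal, so it is not the parity. It is the slice from Step 2, and that diagonal contains the corner of $y'$. One end of the witness then places $(a,b)$ opposite the corner of $y$, contradicting Step 3.

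Suppose that it changes only one of them, say $a$. Since $t$ changes while $q$ and $b$ do not, (B.1) shows that $b\in D$ and that flipping $\{b\}$ complements $b$ at either end. By $(*)$, flipping any nonempty subset of $D\cap\{b,y\}$ complements $y$. So the witness probes $y$ against $a$, but it changes neither $y$ nor $b$. This contradicts Lemma B.1(3) and proves Theorem 3.4. ∎

## C Monotone and Random Worlds

Fix a $d$-connected query, and take $s_i$, $z_i$, and $\sigma$ from Lemma 5.1. We will construct assignments $U,U'$ with
$$\{s_0,\dots,s_k\}\subseteq D(U,U')\subseteq\{s_0,\dots,s_k\}\cup Z.$$
The **pattern** of a hybrid is the bit vector $b$ with $b_i=1$ exactly when the term of $s_i$ comes from $U'$.

**Lemma C.1.** Suppose that such a pair is a move that changes $u$ and $v$, and that every hybrid preserving $Z$ has pattern $\mathbf 0$ or $\mathbf 1$. Then the query has a witness.

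*Proof.* Among hybrids preserving $Z$, choose $H$ of pattern $\mathbf 0$ and $H'$ of pattern $\mathbf 1$ with $|D(H,H')|$ least. A third hybrid of $(H,H')$ preserving $Z$ could replace one of them and give a closer pair. So $(H,H')$ is irreducible.

Outside $Z$, the assignments $H$ and $H'$ agree with $U$ and $U'$, respectively. Since $A(u)$ and $A(v)$ avoid $Z$, Lemma 6.1 shows that $(H,H')$ changes $u$ and $v$. ∎

In both constructions below, we choose $U(w)$, $U'(w)$, and, for $w\in Z$, the value $\zeta(w)$ in topological order. For a hybrid of pattern $b$, let $\mathbf y_w(b)$ be the clamped parent tuple of Section 6.1. For $w\notin Z$, let $x_w(b)$ be the value of $F_w$. Both depend only on $b|_{\sigma(w)}$.

The tuple $\mathbf y_{s_i}(b)$ is constant, because $\sigma(s_i)=\{i\}$ and the graph is acyclic. At every other node,
$$\sigma(w)=\bigcup_{p\in\mathsf{Pa}(w)\setminus Z}\sigma(p).\tag{C.1}$$

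### C.1 Monotone Worlds

*Proof of Proposition 4.1.* Take $\zeta=0$, $U(s_i)=0$, and $U'(s_i)=1$. Set all other terms outside $Z$ to $0$. For $z\in Z$, put $U(z)=-h_z(\mathbf y_z(\mathbf 0))$ and $U'(z)=-h_z(\mathbf y_z(\mathbf 1))$. By Lemma 6.1, this is a move.

By induction using (C.1), $x_w(b)$ is strictly increasing in each $b_i$ with $i\in\sigma(w)$. The same holds for $h_z(\mathbf y_z(b))$ with $i\in\sigma(z)$. In particular, the move changes $u$ and $v$.

If $b$ is not constant, then $b_{i-1}\ne b_i$ for some $i$. So $h_{z_i}(\mathbf y_{z_i}(b))$ lies strictly between its values at $\mathbf 0$ and $\mathbf 1$. Neither available term makes $F_{z_i}$ zero, so no hybrid of pattern $b$ preserves $Z$. Lemma C.1 applies. ∎

### C.2 A Local Condition for Faithfulness

Call a node function $g$ **rich** if it has the following three properties.

- **(R1)** For every tuple $\mathbf y$, the map $g(\cdot,\mathbf y)$ is not constant.
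- **(R2)** For every set of at most four tuples, some $g(e,\cdot)$ is injective on that set.
- **(R3)** For all $\mathbf y\neq\mathbf y'$ and every set $Y$ of at most two other tuples, there are $e,e'$ with $g(e,\mathbf y)=g(e',\mathbf y')$ such that $g$ does not take this value on $\{e,e'\}\times Y$.

**Lemma C.2.** If all node functions of a world are rich, then the world is faithful.

*Proof.* We maintain the invariant that $x_w(b)$ determines $b|_{\sigma(w)}$ whenever $w\notin Z$ and $|\sigma(w)|\le2$. At $s_i$, use (R1) to choose two terms with different outputs.

At any other node with $|\sigma(w)|\le2$, the invariant and (C.1) show that $\mathbf y_w(b)$ determines $b|_{\sigma(w)}$. It takes at most four values.

- If $w\notin Z$, choose $U(w)=U'(w)$ by (R2). This maintains the invariant.
- If $w\in Z$ and $\sigma(w)=\emptyset$, choose $U(w)=U'(w)$ arbitrarily, and let $\zeta(w)$ be the output.
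- If $w\in Z$ and $\sigma(w)\ne\emptyset$, apply (R3) to $\mathbf y_w(\mathbf 0)$, $\mathbf y_w(\mathbf 1)$, and the set of remaining values of $\mathbf y_w$. Put $U(w)=e$ and $U'(w)=e'$, and let $\zeta(w)$ be the common output.

Nodes with $|\sigma(w)|>2$ lie outside $Z\cup\{u,v\}$, by Lemma 5.1(1). Give each of them the same arbitrary term in $U$ and $U'$.

By Lemma 6.1, $(U,U')$ is a move. By the invariant, it changes $u$ and $v$. If $b_{i-1}\ne b_i$, then (R3) gives $F_{z_i}\ne\zeta(z_i)$ for every hybrid of pattern $b$. Lemma C.1 applies. ∎

### C.3 The Threshold

*Proof of Theorem 3.5.* In a uniformly random world, all table entries are independent and uniform.

Put $\Phi(\xi,\eta)=e^\xi+e^\eta-1$. The number of pairs of maps $\mathcal X\to\mathcal X$ with disjoint images is
$$(N!)^2\,[\xi^N\eta^N]\,\Phi(\xi,\eta)^N,$$
since each of the $N$ values may have preimages under at most one map. The definition of $\tau$ gives $\Phi(\tau,\tau)=\tau e^\tau$. Define
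$$\rho=\frac{(N!)^2}{N^{2N}}\cdot\frac{\Phi(\tau,\tau)^N}{\tau^{2N}}.$$
Stirling's bounds give
$$2\pi N\lambda^{-N}\le\rho\le e^2N\lambda^{-N}.\tag{C.2}$$

**Part 1.** At a given node, (R1) fails with probability at most $N^\Delta N^{1-N}$, and (R2) fails with probability at most $N^{4\Delta}(6/N)^N$.

For (R3), fix one of the at most $N^{4\Delta}$ choices of $(\mathbf y,\mathbf y',Y)$, and condition on the entries in $\mathcal X\times Y$. For each term $x\in\mathcal X$, enumerate the set $B_x=g(\{x\}\times Y)$, which has at most two elements. The pair of maps $g(\cdot,\mathbf y),g(\cdot,\mathbf y')$ remains uniform among $N^{2N}$ possibilities.

In both maps, replace the output at $x$ by a new symbol $*_j$ whenever it is the $j$th element of $B_x$. This encoding is injective. If (R3) fails for our choice, no element of $\mathcal X$ lies in both encoded images. The two new symbols are unrestricted, so the failure probability is at most
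$$\frac{(N!)^2}{N^{2N}}\,[\xi^N\eta^N]\,e^{2\xi+2\eta}\,\Phi(\xi,\eta)^N\le e^{4\tau}\rho.$$
The inequality follows by evaluating a series with nonnegative coefficients at $(\tau,\tau)$.

By (C.2), each of the three properties fails at a given node with probability $O(N^{4\Delta+1}\lambda^{-N})$, with an absolute constant. A union bound over the nodes and Lemma C.2 prove part 1.

**Part 2.** Let $S_N$ be a sum of $N$ independent vectors in $\mathbb Z^2$, each with probability generating function $\Phi(\tau\xi,\tau\eta)/\Phi(\tau,\tau)$. Two independent uniform maps have disjoint images with probability exactly $\rho\Pr[S_N=(N,N)]$.

Each coordinate of a summand has mean $\tau e^\tau/\Phi(\tau,\tau)=1$ and finite variance. The support contains $(0,0)$, $(1,0)$, and $(0,1)$.

We use the local limit theorem [9, P7.9]. It states that, for i.i.d. centered vectors in $\mathbb Z^2$ with finite variance whose support differences generate $\mathbb Z^2$, the probability that a sum of $N$ of them vanishes is asymptotic to a positive constant times $1/N$. Apply it after subtracting $(1,1)$ from each summand. Disjoint images have positive probability for every $N\ge2$, so by (C.2) that probability is at least $C_2\lambda^{-N}$ for an absolute $C_2>0$.

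Now let $p$ be the root of the star. Let $u,v$ be two of its children, and let $Z$ consist of the other $n-3$. This query is $d$-connected. Say that $z\in Z$ *distinguishes* values $\alpha\ne\beta$ if $g_z(\cdot,\alpha)$ and $g_z(\cdot,\beta)$ have disjoint images. For a fixed pair of values, these events are independent across $z$. So the probability that some pair is distinguished by no node is at most
$$N^2\exp\!\big(-C_2(n-3)\lambda^{-N}\big).$$

If every pair is distinguished, then no move changes $p$. A move that changes $u$ and $v$ must therefore alter both of their terms. Altering only the term of $u$ gives a third hybrid that preserves $Z$, so the move is reducible. The query has no witness, and the world is not faithful. ∎
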